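# Super-resolution at the Phase Transition in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moitra showed that $k$ point sources with separation $\Delta$ can be recovered from noisy Fourier measurements once the cutoff frequency $m$ exceeds $1/\Delta+1$, and that this fails when $m<(1-\epsilon)/\Delta$. His faster algorithm, like the sparse Fourier transforms that followed it, needs a cutoff that is larger by a logarithmic factor. We prove that the phase transition does not move when we insist on speed. Whenever $m\ge 1/\Delta+1$, the sources can be recovered with $k\,\mathrm{polylog}(m)$ measurements and arithmetic operations. The noise is arbitrary, and no lower bound on the amplitudes is needed. If $m\geq(1+\epsilon)/\Delta$ for a fixed $\epsilon$, the total error is at most a constant times the noise.

The proof rests on a new fact about Vandermonde matrices. After a discrete Fourier transform, all but $3k$ of their rows can be deleted, and Moitra's bound on the condition number survives up to a constant factor. We prove this with a minorant of Beurling–Selberg type whose periodization is nonnegative.

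## 1 Introduction

### 1.1 Background

Write $e(x)=e^{2\pi ix}$, and let $d_w$ be the wrap-around distance on $[0,1)$. In super-resolution there are $k$ unknown sources, with locations $f_j\in[0,1)$ and nonzero complex amplitudes $u_j$. The locations are *$\Delta$-separated*, meaning that $d_w(f_j,f_{j'})\ge\Delta$ for $j\ne j'$. We may query the measurements
$$v_\ell=\sum_{j=1}^k u_j\,e(\ell f_j)+\eta_\ell,\qquad |\ell|\le m,$$
where $\eta$ is noise.

Moitra [M] proved that this problem has a phase transition at $m=1/\Delta$, and he gave two algorithms for it. The first is the matrix pencil method. It works for all $m>1/\Delta+1$, but it uses dense linear algebra on $m\times m$ matrices. The second uses a power of the Fejér kernel as a *universal preconditioner*. It runs in time $\widetilde O(m^2)$ when all the amplitudes equal one, but to reach accuracy $\tau$ it needs $m=\Omega(\log(1/\tau)/\Delta)$.

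A better kernel would not remove this logarithm. By Chebyshev's extremal inequality, a trigonometric polynomial of degree $m$ that equals one at the origin cannot stay below $e^{-O(m\Delta)}$ outside $[-\Delta,\Delta]$. Near the threshold, then, no filter isolates a single source. A filter can isolate a group of sources, but it uses up measurements, and at $m=1/\Delta+1$ there are none to spare. This suggests a question:

> *Do fast algorithms have their own, larger, threshold?*

We show that they do not, even if "fast" means nearly linear in the size of the output.

### 1.2 Previous Work and Connections

The closest result is the continuous sparse Fourier transform of Price and Song [PS], which was extended to higher dimensions in [JLS]. It runs in time $\widetilde O(k)$ and has the same kind of error guarantee as ours. In our notation, it needs $m=\Omega(\log(k/\tau)/\Delta)$.

Subspace methods such as MUSIC work with $m=O(1/\Delta)$ [LF, FLL]. They read every measurement and compute $k$ singular vectors of length about $m$. Convex programs can work from $\widetilde O(k)$ random measurements under further assumptions [TBSR, CC], at the cost of solving a semidefinite program of order $m$.

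Another line of work drops the separation assumption [CKPS, SSWZ, CCSW]. There the goal is to approximate the signal, or to cover its frequencies by intervals much longer than $1/m$, since individual sources cannot be resolved. Our preprocessing in Sections 3.2 and 3.3 is of this type, and we claim no novelty for it.

To our knowledge, no noise-tolerant algorithm running in time $\widetilde O(k)$ was known to resolve the sources for $m=O(1/\Delta)$. None running in time $\widetilde O(m)$ was known at the threshold.

**Further Connections.** We borrow several ideas.

- The discrete Fourier transform turns Toeplitz matrices into Cauchy-like matrices [GKO], which can be compressed and inverted quickly [GR, MRT, AD].
- The ESPIRA algorithms [DPP] estimate frequencies from matrices of this kind, built on greedily chosen Fourier coefficients.
- The function that we minimize is a regularized form of Capon's spectrum [Ca]. We evaluate it by combining a linear solver with a random projection, as in [SS].
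- Lemma 4.1 uses Haraux's device for removing exponentials from a sum [Ha]. Our search adapts to unknown noise levels in the manner of Lepski [Le].

### 1.3 Our Results and Techniques

Let $V$ be the $n\times k$ Vandermonde matrix with entries $e(af_j)$, $0\le a<n$. If $n\Delta=1+\beta$, its squared condition number is $O(1+1/\beta)$ [M, AB]. Let $F$ be the unitary matrix with entries $F_{s,a}=n^{-1/2}e(-as/n)$, and let $F_S$ consist of the rows indexed by $S$.

**Theorem 1.1.** *Let $n\ge2$ and $n\Delta=1+\beta$ with $0<\beta\le1/2$. Suppose that $S$ contains every $s$ for which $d_w(s/n,f_j)<\Delta$ for some $j$. Then $C=n^{-1/2}F_SV$ satisfies*
$$\tfrac{\beta}{2}\|y\|^2\le\|Cy\|^2\le2\|y\|^2\qquad\text{for all }y\in\mathbb C^k.$$

Three rows per source are enough, and extra rows do no harm. So a rough idea of where the sources lie lets us shrink the problem to size $\widetilde O(k)$ without giving up any of the cutoff frequency.

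We measure noise by its root mean square, $\|\eta\|_{\rm av}^2=\frac1{2m+1}\sum_{|\ell|\le m}|\eta_\ell|^2$. We measure the error of an estimate by summing over the best matching:
$$\mathrm{err}^2=\min_\pi\sum_{j=1}^k\Big(|u_j-\widehat u_{\pi(j)}|^2+|u_j|^2\min\big(1,\;m\,d_w(f_j,\widehat f_{\pi(j)})\big)^2\Big).$$
We assume throughout that $m\ge100$, and that the input is scaled so that $\|u\|_2\le1$ and $\|\eta\|_{\rm av}\le1$. The noise is arbitrary, but it is fixed before the algorithm makes its random choices. As in [HIKP], running time counts operations on real numbers at unit cost.

**Theorem 1.2.** *Let $m\ge1/\Delta+1$ and set $\epsilon=\min(m\Delta-1,\,1/2)$. There is a randomized algorithm that, given $k$, $\Delta$ and $\tau\in(0,1/2)$, uses $k\log^{O(1)}(m/\tau)$ measurements and time, and with probability at least $1-1/m$ achieves*
$$\mathrm{err}\le O(\epsilon^{-11/2})\,\big(\|\eta\|_{\rm av}+\tau\big).$$

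The running time does not depend on $\epsilon$, and the algorithm is not told the noise level. For fixed $\epsilon$ the dependence on the noise is optimal up to a constant, even for one source. At the threshold itself, the loss can be bounded in terms of $k$ alone.

**Corollary 1.3.** *For every $m\ge1/\Delta+1$, Theorem 1.2 also holds with $O(k^{17})$ in place of $O(\epsilon^{-11/2})$.*

Moitra's lower bound shows that the loss is exponential in $k$ once $m$ is a constant factor below $1/\Delta$. Thus the cutoff is optimal, and the time and the number of measurements are optimal up to logarithms. This also answers his question about noisy compressed sensing off the grid, in the version where the algorithm chooses the measurements. We have not tried to optimize the exponents.

The algorithm first obtains a short description of the measurements that is accurate all the way to $|\ell|=m$. It then uses Theorem 1.1 to pass to a matrix of order $\widetilde O(k)$. Even this matrix is too large to diagonalize, so we replace its singular value decomposition by a few regularized linear systems. Finally, we show that each source feels only its own share of the noise. This is why the error bound contains no factor of $k$.

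## 2 A Few Rows Suffice

### 2.1 The Large Sieve

We use the following consequence of the Hilbert inequality of Montgomery and Vaughan [MV]; see [AB, equation (31)].

**Fact 2.1.** *If the points $x_j$ are $\Delta$-separated and $I$ consists of $N$ consecutive integers, then*
$$(N-1/\Delta)\|y\|^2\le\sum_{\ell\in I}\Big|\sum_jy_je(\ell x_j)\Big|^2\le(N+1/\Delta)\|y\|^2 .$$
*By transposition, $\sum_j\|H(x_j)\|^2\le(N+1/\Delta)\int_0^1\|H\|^2$ for every vector-valued trigonometric polynomial $H$ with frequencies in $I$.*

This gives the upper bound in Theorem 1.1. For the lower bound, deleting a row of $FV$ amounts to adding a source at the corresponding grid point. The grid is not $\Delta$-separated, so Fact 2.1 does not apply. However, the added sources form a *periodic* signal, and we will choose a minorant that exploits this.

### 2.2 A Minorant with Nonnegative Periodization

**Definition 2.2.** $\displaystyle \psi(t)=\frac{\cos^2\pi t}{1-4t^2}\Big(\frac{\sin\pi\beta t}{\pi\beta t}\Big)^2.$

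The first factor is a multiple of Selberg's minorant for an interval of exactly the critical length, and it has integral zero. The second factor makes the integral positive while keeping the zeros at the half-integers.

**Lemma 2.3.** *We have $\psi\le1$ everywhere and $\psi(t)\le0$ for $|t|\ge1/2$. The Fourier transform $\widehat\psi(x)$ vanishes for $|x|\ge1+\beta$, and $\widehat\psi(0)\ge\beta/2$. Finally, $\sum_{l\in\mathbb Z}\psi(t+l)\ge0$ for all $t$.*

*Proof.* The first statement follows from $0\le\cos\pi t\le1-4t^2$ on $[-1/2,1/2]$. Direct integration gives
$$\frac{\cos^2\pi t}{1-4t^2}=\frac\pi4\int_{-1}^1\sin(\pi|x|)\,e(xt)\,dx .$$
Hence $\widehat\psi$ is the convolution of $\frac\pi4\sin(\pi|x|)1_{[-1,1]}$ with $\beta^{-1}(1-|x|/\beta)_+$, which gives its support. Using $\sin\pi x\ge2x$ on $[0,1/2]$,
$$\widehat\psi(0)=\frac\pi{2\beta}\int_0^\beta\sin(\pi x)\Big(1-\frac x\beta\Big)dx\ge\frac{\pi\beta}6\geq\frac\beta2 .$$
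Since $\sin\pi(1-x)=\sin\pi x$, the same convolution gives $\widehat\psi(\pm1)=\widehat\psi(0)/2$. By Poisson summation, $\sum_l\psi(t+l)=\widehat\psi(0)(1+\cos2\pi t)\ge0$. ∎

### 2.3 Bounding the Condition Number

We can now prove Theorem 1.1.

*Proof.* For $a\in\mathbb Z$ let $Y(a)=\sum_jy_je(af_j)$, and set
$$\widehat Y(s)=\frac1n\sum_{a=0}^{n-1}Y(a)e(-as/n),\qquad Y_0(a)=\sum_{s\notin S}\widehat Y(s)e(as/n).$$
The entries of $Cy$ are the numbers $\widehat Y(s)$ with $s\in S$. Put $t_a=(a-\frac{n-1}2)/n$, so that $|t_a|<1/2$ exactly when $0\le a<n$. By Parseval's identity and Lemma 2.3,
$$\|Cy\|^2=\frac1n\sum_{a=0}^{n-1}|Y(a)-Y_0(a)|^2\ge\frac1n\sum_{a\in\mathbb Z}\psi(t_a)\,|Y(a)-Y_0(a)|^2 .$$

By Poisson summation, $\frac1n\sum_a\psi(t_a)e(ax)$ equals $\widehat\psi(0)$ at $x=0$ and vanishes when $d_w(x,0)\ge\Delta$. Now expand the square. The term $|Y|^2$ contributes $\widehat\psi(0)\|y\|^2$. The cross terms vanish, because every frequency of $Y_0$ is at distance at least $\Delta$ from every $f_j$. Since $Y_0$ has period $n$, the remaining term is
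$$\frac1n\sum_{a=0}^{n-1}|Y_0(a)|^2\sum_{l\in\mathbb Z}\psi(t_a+l)\ge0 .$$
Therefore $\|Cy\|^2\ge\frac\beta2\|y\|^2$. ∎

## 3 Compressing the Measurements

By decreasing $\Delta$ if necessary, we may assume that $m\Delta=1+\epsilon\le3/2$. Note that $\epsilon\ge1/m$ and $k\le m$. Let $v^\circ=v-\eta$ and $\delta=\|\eta\|_{\rm av}+\tau$.

The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ hides powers of $\log(m/\tau)$. Set $\xi=(\tau/m)^{c}$ and $R=\lceil\log_2(1/\xi)\rceil$, where $c$ is a large constant. All approximations are computed to precision $\xi$. An error is *negligible* if, by the choice of $c$, it can be made smaller than any fixed power of $\tau/m$.

### 3.1 The Fejér Kernel

**Fact 3.1.** *For each integer $L\ge0$ there is a nonnegative trigonometric polynomial $K_L$ of degree at most $L$, whose coefficients are nonnegative and sum to one, such that*
$$K_L(x)\le\xi\quad\text{whenever}\quad d_w(x,0)\ge R/(L+1).$$
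*Moreover $\int K_L\ge1/(2L+1)$, and any sum of consecutive coefficients can be computed in time $\widetilde O(1)$.*

*Proof.* Take $K_L(x)=\big(\frac{\sin\pi bx}{b\sin\pi x}\big)^{2R}$ with $b=\lfloor L/R\rfloor+1\ge(L+1)/R$. This is at most $4^{-R}$ when $d_w(x,0)\ge1/b$. Because $K_L\ge0$, its constant coefficient is its largest. Partial sums of the coefficients count the solutions of $a_1+\dots+a_{2R}\le t$ with $0\le a_i<b$. Inclusion–exclusion expresses this count through $O(R)$ binomial coefficients. ∎

### 3.2 A Short Description of the Signal

We use the discrete sparse Fourier transform as a black box.

**Theorem 3.2** [HIKP]**.** *Let $N$ be a power of two, and let $y\in\mathbb C^N$ have discrete Fourier transform $\widehat y$. Given query access to $y$, in time $O(s\log N\log(N/\xi))$ one can list the nonzero entries of a vector $z$ that, with probability at least $2/3$, satisfies*
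$$\|\widehat y-z\|_2\le2\min_{z'\ s\text{-sparse}}\|\widehat y-z'\|_2+\xi\|\widehat y\|_2 .$$

We run this algorithm $O(\log m)$ times and keep the output whose median distance to the outputs is smallest. This reduces the failure probability to $m^{-3}$ and at most triples the error.

**Lemma 3.3.** *In time $\widetilde O(k)$, with probability at least $1-1/(2m)$, we can find a sequence $\widetilde v$ with $\|\widetilde v-v^\circ\|_{\rm av}\lesssim\delta$, in the following form. The range $[-m,m]$ is split into $O(\log m)$ intervals, one of which is $I_0=\{|\ell|\le3m/4\}$. On each interval, $\widetilde v$ is a sum of $\widetilde O(k)$ exponentials with $\Omega(1/m)$-separated frequencies and coefficients of size $m^{O(1)}$.*

*Proof.* For $I_0$ set $L=\lfloor m/8\rfloor$. Group the other indices by their sign and by $i=\lfloor\log_2(m+1-|\ell|)\rfloor$, and for such a group set $L=\lfloor2^i/4\rfloor$. Each interval has length $O(L+1)$. The $2L$-neighborhoods of the intervals lie in $[-m,m]$, and each index belongs to $O(1)$ of them.

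Fix an interval $I$. Let $w$ be the indicator of its $L$-neighborhood, convolved with the coefficients of $K_L$. Then $0\le w\le1$, $w=1$ on $I$, and $w$ vanishes outside the $2L$-neighborhood. Each value of $w$ can be computed in time $\widetilde O(1)$. Pad $wv$ with zeros to a length $N=O(L+1)$ that is a power of two.

The Fourier transform of $w$ has $K_L$ as a factor. So the discrete Fourier transform of $wv^\circ$ is negligible, except at the $O(kR)$ grid points within $R/(L+1)$ of a source. Apply Theorem 3.2 to $wv$ with $s=O(kR)$, or use the ordinary FFT if $N\le s$. The result is an exponential sum within $O(\|w\eta\|_2)$ of $wv^\circ$ in $\ell_2$, up to a negligible error. Parseval's identity bounds its coefficients.

Let $\widetilde v$ equal this sum on $I$. Adding the squared errors over all the intervals proves the lemma. ∎

The algorithm reads no further measurements.

### 3.3 Discarding Most of the Circle

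Let $Z$ be the set of frequencies used on $I_0$. With $L=\lfloor m/8\rfloor$, set $h=R/(L+1)$ and $U=\{x:d_w(x,Z)\le2h\}$. This is a union of $\widetilde O(k)$ arcs, each of length $\widetilde O(\Delta)$.

**Lemma 3.4.** $\sum_{f_j\notin U}|u_j|^2\lesssim\delta^2$.

*Proof.* Let $\Phi$ be the convolution of $K_L/\int K_L$ with the indicator of $\{x:d_w(x,Z)\ge h\}$. Then $0\le\Phi\le1$, $\Phi$ is negligible on $Z$, and $\Phi\ge1/2$ outside $U$. The filter that multiplies each sequence $e(\ell x)$ by $\Phi(x)$ is a contraction on $\ell_2(\mathbb Z)$, and its taps lie in $[-L,L]$.

Apply this filter to $(v^\circ-\widetilde v)1_{I_0}$. For $|\ell|\le5m/8$, the output is $\sum_ju_j\Phi(f_j)e(\ell f_j)$ up to a negligible error. There are at least $5m/4-1$ such indices, and $1/\Delta\le m$. Hence Fact 2.1 gives $\sum_j|u_j\Phi(f_j)|^2\lesssim\delta^2$. ∎

From now on we treat the sources outside $U$ as noise. Let $\Lambda$ be the set of locations in $U$, and redefine $v^\circ$ to be their signal. By Fact 2.1 we still have $\|\widetilde v-v^\circ\|_{\rm av}\lesssim\delta$.

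### 3.4 Hierarchical Matrices

The following material is standard [GR, AD], and we include it in the form we need. Our matrices have $\widetilde O(k)$ rows and columns. Each row and column is labelled by a point of the circle, and every arc of length $1/m$ contains $\widetilde O(1)$ labels.

Bisect $[0,1)$ repeatedly until the intervals have length at most $1/m$, ignoring those that contain no labels. A matrix is *hierarchical* if, for each interval that was bisected, the two blocks linking its halves are given in factored form with rank $\widetilde O(1)$. The blocks at the leaves are given explicitly. Multiplying a vector by such a matrix takes time $\widetilde O(k)$.

**Lemma 3.5.**

*(a) Suppose that each entry of a matrix can be computed in time $\widetilde O(1)$. Suppose also that, for labels $x_i,y_j$ at distance at least $1/m$, the entry is a sum of $O(1)$ terms*
$$\alpha_i\alpha'_j\,(1-e(x_i-y_j))^{-b},\qquad b\in\{1,2\},$$
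*with known factors $\alpha_i,\alpha'_j$ of size $m^{O(1)}$. Then a hierarchical approximation with negligible error can be found in time $\widetilde O(k)$.*

*(b) Suppose that $M$ is hierarchical, has the same labels on its rows and columns, and satisfies $M+M^H\succ0$. Then linear systems in $M$ can be solved in time $\widetilde O(k)$.*

*Proof.* (a) Consider a block linking two halves. Only $\widetilde O(1)$ of its rows have labels within $1/m$ of the other half, and we store those rows. The remaining labels lie in $O(\log m)$ arcs, each at most half as long as its distance to the other half. On each arc, the Taylor series of $x\mapsto(1-e(x-y))^{-b}$ about the midpoint converges geometrically, uniformly in $y$. Keeping $\widetilde O(1)$ terms gives the factorization.

(b) Write $M=M_0+XW^H$, where $M_0$ is block diagonal on the two halves and $X,W$ have $\widetilde O(1)$ columns. The blocks of $M_0$ satisfy the same hypothesis, so both $M$ and $M_0$ are invertible. With $Y=M_0^{-1}X$, Woodbury's identity reads
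$$M^{-1}=\big(I-Y(I+W^HY)^{-1}W^H\big)M_0^{-1}.$$
Once $Y$ and $(I+W^HY)^{-1}$ are stored for every interval, a solve takes nearly linear time on each of the $O(\log m)$ levels. We compute these matrices from the leaves upward, using $\widetilde O(1)$ solves in each half. ∎

By the formula for a geometric series, part (a) applies to the kernels $\sum_{\ell\in I}e(\ell(x-y))$ and $\sum_{\ell\in I}\ell\, e(\ell(x-y))$ for any interval $I\subseteq[-m,m]$. Hence, in time $\widetilde O(k)$, we can evaluate
$$\sum_{\ell\in I}\widetilde v_\ell\, e(-\ell y)\qquad\text{and}\qquad\sum_{\ell\in I}\ell\,\widetilde v_\ell\, e(-\ell y)\tag{1}$$
at any set of labels $y$ as above.

## 4 Resolving the Sources

### 4.1 The Compressed Matrix

Set
$$p=\Big\lceil\frac{\epsilon}{2\Delta}\Big\rceil,\qquad n=m+1-p,\qquad\sigma=\frac{\sqrt\epsilon}2,\qquad\gamma=\frac{\epsilon^2\sigma}2 .$$
Then $\epsilon/2\le p\Delta\le1/2$ and $1+\epsilon/2\le n\Delta\le3/2$. In particular, $2m/3\le n\le m$.

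Let $S=\{s:d_w(s/n,U)\le3\Delta\}$, so that $|S|=\widetilde O(k)$, and define
$$c(f)=n^{-1/2}F_S\,\big(e(af)\big)_{0\le a<n}.$$
Theorem 1.1 gives the following property.

> $(\ast)$ For any $\Delta$-separated set of at most $k+1$ points within distance $\Delta$ of $U$, the matrix with columns $c(f)$ has smallest singular value at least $\sigma$.

For a sequence $y$ and $b\in\{-1,0,1\}$, let $T_b(y)$ be the $n\times n$ Toeplitz matrix with entries $y_{a-a'+bp}$. All of these indices lie in $[-m,m]$. Stack the three matrices $\frac1nF_ST_b(y)F_S^H$ vertically to form $B(y)$. Likewise, stack the three vectors $e(bpf)c(f)$ to form $g(f)$. Then
$$B(v^\circ)=G\,\mathrm{diag}(u_j)\,C^H,$$
where $G$ and $C$ have columns $g(f_j)$ and $c(f_j)$ for $f_j\in\Lambda$.

Summing along the diagonals of $T_b(\widetilde v)$ shows that, for $s\ne s'$, the $(s,s')$ entry of block $b$ of $B(\widetilde v)$ is
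$$\frac{\phi_s-\phi_{s'}}{n^2\big(1-e((s'-s)/n)\big)},\qquad\text{where}\quad\phi_s=\sum_{|\ell|<n}\mathrm{sgn}(\ell)\,\widetilde v_{\ell+bp}\,e(-\ell s/n).$$
The diagonal entries are $n^{-2}\sum_{|\ell|<n}(n-|\ell|)\widetilde v_{\ell+bp}\,e(-\ell s/n)$. All these sums reduce to (1). So Lemma 3.5 produces, in time $\widetilde O(k)$, a hierarchical matrix $\widetilde B$ that is negligibly far from $B(\widetilde v)$.

Each index occurs at most $n$ times in each Toeplitz matrix. Therefore
$$E=\widetilde B-B(v^\circ)\qquad\text{satisfies}\qquad\|E\|_F\lesssim\delta .$$

Let $P$ be the orthogonal projection onto the complement of the range of $G$. The next lemma is the reason for using three blocks.

**Lemma 4.1.** *If $d=d_w(f,\Lambda)\le\Delta$, then $\|Pg(f)\|\ge\gamma d/\Delta$.*

*Proof.* At most two sources are at distance less than $\Delta$ from $f$. Let $Q(z)=Q_0+Q_1z+Q_2z^2$ be the product of $z-e(pf_j)$ over these sources. Its coefficient vector has norm less than $3$.

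For any $y$, let $r_{-1},r_0,r_1$ be the blocks of $r=g(f)-Gy$. Then
$$\sum_bQ_{b+1}r_b=e(-pf)Q(e(pf))\,c(f)-\sum_jy_j\,e(-pf_j)Q(e(pf_j))\,c(f_j).$$
The sources near $f$ drop out of this sum. The others, together with $f$, are $\Delta$-separated. So $(\ast)$ gives $3\|r\|\ge\sigma|Q(e(pf))|$.

Since $p\Delta\le1/2$, each factor of $Q(e(pf))$ has modulus at least $4p\,d_w(f,f_j)\ge2\epsilon\, d_w(f,f_j)/\Delta$. If there are two factors, the farther source is at distance at least $\Delta/2$. In all cases $|Q(e(pf))|\ge2\epsilon^2d/\Delta$, and the lemma follows. ∎

### 4.2 Local Noise Levels

We cannot afford to compute a basis for the range of $G$. Instead, for $\rho>0$ we use
$$q_\rho(f)^2=\min_x\Big(\|g(f)-\widetilde Bx\|^2+\rho^2\|x\|^2\Big)=\rho^2\,g(f)^H\big(\rho^2I+\widetilde B\widetilde B^H\big)^{-1}g(f).$$

**Lemma 4.2.** *There are numbers $\nu_j\ge\tau/m$, one for each $f_j\in\Lambda$, with $\sum_j\nu_j^2\lesssim\delta^2/\gamma^2$, such that for every $\rho\ge\nu_j$:*

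*(a) $q_\rho(f_j)\le\dfrac{2\rho}{\sigma|u_j|}$.*

*(b) If $d_w(f,f_j)\le\Delta$, then $d_w(f,\Lambda)\le\dfrac{2\Delta}{\gamma}\,q_\rho(f)$.*

*Proof.* Let $X=C(C^HC)^{-1}$ have columns $X_j$. Then $C^HX=I$ and $\|X\|\le1/\sigma$. Let $H(x)=E^HPg(x)$, and define
$$h_j=\Delta\max_{d_w(x,f_j)\le2\Delta}\|H'(x)\|,\qquad\nu_j=\sigma\|EX_j\|+\frac{h_j}{\gamma}+\frac\tau m .$$

We first bound the sum of squares. We have $\sum_j\sigma^2\|EX_j\|^2\le\|E\|_F^2$. Next, $H$ is a trigonometric polynomial of degree at most $m$, and $\int c(x)c(x)^Hdx=I/n$. It follows that
$$\int\|H\|^2\le3\|E\|_F^2/n\qquad\text{and hence}\qquad\int\|H'\|^2\lesssim m\delta^2 .$$
The points at which the maxima $h_j$ are attained split into $O(1)$ families, each of which is $\Delta$-separated. So Fact 2.1 gives $\sum_jh_j^2\lesssim\Delta^2m^2\delta^2\lesssim\delta^2$. This proves the bound on $\sum_j\nu_j^2$.

For (a), take $x=X_j/u_j$. Then $g(f_j)-\widetilde Bx=-EX_j/u_j$, and so
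$$q_\rho(f_j)\le\frac{\|EX_j\|+\rho/\sigma}{|u_j|}\le\frac{2\rho}{\sigma|u_j|}.$$

For (b), let $d=d_w(f,\Lambda)$ and $w=Pg(f)$. Since $H$ vanishes on $\Lambda$, Lemma 4.1 gives
$$\|E^Hw\|=\|H(f)\|\le h_jd/\Delta\le h_j\|w\|/\gamma\le\rho\|w\|.$$
Also $w^H\widetilde B=w^HE$. If $x$ attains the minimum defining $q_\rho(f)$, then
$$\|w\|^2=w^H\big(g(f)-\widetilde Bx\big)+w^HEx\le2\|w\|\,q_\rho(f).$$
Thus $\gamma d/\Delta\le\|w\|\le2q_\rho(f)$. ∎

### 4.3 Testing an Arc

Let $\mathcal R$ be the set of powers of two in $[\tau/m,1]$. A *batch* is a family of $\widetilde O(k)$ closed arcs of length at most $\Delta/2$ whose midpoints are $\Delta/4$-separated.

**Lemma 4.3.** *After a randomized preprocessing step, which takes time $\widetilde O(k)$ and succeeds with probability at least $1-1/(2m)$, the following can be done in time $\widetilde O(k)$. Given $\rho\in\mathcal R$, a threshold $\theta\ge(\tau/m)^5$ and a batch, for each arc we either find a point in it with $q_\rho\le4\theta$, or correctly report that $q_\rho>\theta$ throughout the arc.*

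*Proof.* Let
$$M_\rho=\begin{pmatrix}\rho I&\widetilde B\\-\widetilde B^H&\rho I\end{pmatrix}.$$
The product $M_\rho M_\rho^H$ is block diagonal, with first block $\rho^2I+\widetilde B\widetilde B^H$. Hence $q_\rho(f)$ is the norm of the vector
$$z_\rho(f)=\rho M_\rho^{-1}\binom{g(f)}0 .$$
Since $\|\rho M_\rho^{-1}\|\le1$, this vector is $O(m)$-Lipschitz in $f$.

Let $\Pi$ be a normalized random sign matrix with $O(\log(m/\xi))$ rows. By the Johnson–Lindenstrauss lemma [Ac], with the stated probability $\Pi$ preserves $\|z_\rho(f)\|$ within a factor of $3/2$, for all $\rho\in\mathcal R$ and all $f$ in a grid of mesh $\xi$. As $\|\Pi\|=O(\sqrt m)$, the same then holds for *every* $f$, up to a negligible additive error. In particular, later batches may depend on earlier answers. The preprocessing computes each matrix $\rho\,\Pi M_\rho^{-1}$ row by row, applying Lemma 3.5(b) to $M_\rho^H$.

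The function $\Pi z_\rho$ is a trigonometric polynomial of degree at most $m$, and each arc has length at most $1/m$. By Bernstein's inequality, its interpolant at $\widetilde O(1)$ Chebyshev points of the arc has negligible error. We evaluate $\Pi z_\rho$ at these points for the whole batch using Lemma 3.5(a), which applies because the entries of $c(f)$ are geometric sums.

On each arc, the squared norm of the interpolant is a real polynomial of degree $\widetilde O(1)$. We minimize it to negligible error in time $\widetilde O(1)$ by locating the real roots of its derivative. We return the minimizer if the norm there is at most $2\theta$, and reject the arc otherwise.

If $q_\rho\le\theta$ somewhere on the arc, the computed minimum is at most $3\theta/2$ plus a negligible error, so the arc is not rejected. A returned point has $q_\rho$ at most $3\theta$ plus a negligible error. ∎

We do not know the numbers $\nu_j$, so we try every $\rho$. For an arc $I$ and a radius $r\le1/32$, define $\mathrm{Probe}(I,r)$ as follows. Run the test with $\theta=\gamma r/8$ for each $\rho\in\mathcal R$. Return the point found for the largest successful $\rho$, and call that $\rho$ its *score*. If every test rejects, return the midpoint of $I$ with score zero.

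Call a source $f_j\in\Lambda$ *$r$-visible* if $|u_j|\,r\ge32\nu_j/(\sigma\gamma)$.

**Claim 4.4.** *(a) If $f_j\in I$ is $r$-visible, the score is at least $\nu_j$.*

*(b) If the returned point $f$ has score at least $\nu_j$ and $d_w(f,f_j)<(1-r)\Delta$, then $d_w(f,f_j)\le r\Delta$.*

*Proof.* (a) Visibility implies $\nu_j\le1/2$, so some $\rho\in\mathcal R$ lies in $[\nu_j,2\nu_j]$. For this $\rho$, Lemma 4.2(a) gives $q_\rho(f_j)\le4\nu_j/(\sigma|u_j|)\le\theta$, and the test succeeds.

(b) If $\rho$ is the score, then $q_\rho(f)\le\gamma r/2$. By Lemma 4.2(b), some source is within $r\Delta$ of $f$. That source is at distance less than $\Delta$ from $f_j$, so it is $f_j$. ∎

### 4.4 The Algorithm

Let $r_t=2^{-t-5}$ and $t^*=\lceil\log_2(1/\tau)\rceil$.

---

**Algorithm 1.** SparseResolve. **Input:** $k,\Delta,\tau$ and query access to $v$. **Output:** $\{(\widehat u_j,\widehat f_j)\}$.

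1. Compute $\widetilde v$, $U$ and $\widetilde B$, and run the preprocessing of Lemma 4.3.
2. Split the circle into $\lceil2/\Delta\rceil$ equal arcs. Run $\mathrm{Probe}(I,r_0)$ on each arc $I$ that meets $U$.
3. Scan the returned points in order of decreasing score. Keep a point if it is at distance at least $7\Delta/8$ from all the points already kept.
4. For $t=1,\dots,t^*$, replace each kept point $f$ by $\mathrm{Probe}([f-r_{t-1}\Delta,\,f+r_{t-1}\Delta],\,r_t)$.
5. Fit amplitudes at the resulting set $\widehat\Lambda$ to $\widetilde v$ by least squares.
6. Output the $k$ largest amplitudes and their locations, padding with zero amplitudes if necessary.

---

We can now prove Theorem 1.2.

*Proof.* Condition on the success of Lemmas 3.3 and 4.3. After stage $t$, a point moves by at most $2r_t\Delta$ in total, where stage $0$ means Step 3. In particular, the kept points remain $3\Delta/4$-separated. Every round of probes is therefore a batch, and Steps 1–4 take time $\widetilde O(k)$.

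**Claim 4.5.** *Each $r_0$-visible source $f_j$ has its own point $\widehat f_j\in\widehat\Lambda$. If $f_j$ is $r_t$-visible for some $t\le t^*$, then $d_w(f_j,\widehat f_j)\le3r_t\Delta$.*

*Proof.* By Claim 4.4, the arc containing $f_j$ returns a point within $r_0\Delta$ of $f_j$, with score at least $\nu_j$. Suppose that Step 3 discards this point. Then some kept point with score at least $\nu_j$ lies within $(7/8+r_0)\Delta<(1-r_0)\Delta$ of $f_j$. By Claim 4.4(b), that point is also within $r_0\Delta$ of $f_j$. So in either case a kept point is this close to $f_j$, and no point is this close to two sources.

If $f_j$ is $r_t$-visible, it is visible at all earlier stages. By Claim 4.4 and induction, its point is within $r_t\Delta$ of it after stage $t$. The later stages add at most $2r_t\Delta$. ∎

Let $J$ be the set of $r_0$-visible sources. For $j\in J$, let $t\le t^*$ be the last stage at which $f_j$ is visible. Either $t=t^*$ and $r_t\le\tau$, or else $|u_j|r_t<64\nu_j/(\sigma\gamma)$. Hence
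$$|u_j|\,m\,d_w(f_j,\widehat f_j)\lesssim\frac{\nu_j}{\sigma\gamma}+\tau|u_j| .$$
The other sources in $\Lambda$ satisfy $|u_j|\lesssim\nu_j/(\sigma\gamma)$, and Lemma 3.4 controls those outside $U$. Set $\mu=1/(\sigma\gamma^2)=O(\epsilon^{-11/2})$. Summing over all $k$ sources and using Lemma 4.2, we obtain
$$\sum_{j\notin J}|u_j|^2+\sum_{j\in J}|u_j|^2m^2d_w(f_j,\widehat f_j)^2\lesssim\mu^2\delta^2.\tag{2}$$

It remains to recover the amplitudes. Let $\widehat V$ have entries $e(\ell f)$ for $|\ell|\le m$ and $f\in\widehat\Lambda$. By Fact 2.1, the eigenvalues of $\Gamma=\widehat V^H\widehat V/(2m+1)$ lie in $[1/3,5/3]$. The least squares solution is
$$\widehat u=\sum_{i\ge0}(I-\Gamma)^i\;\frac{\widehat V^H\widetilde v}{2m+1}.$$
The first $\widetilde O(1)$ terms give it to negligible error. By Lemma 3.5(a) and (1), they can be computed in time $\widetilde O(k)$.

Let $u^\circ$ be the vector on $\widehat\Lambda$ that equals $u_j$ at $\widehat f_j$ for $j\in J$, and zero elsewhere. Move each $f_j$ with $j\in J$ to $\widehat f_j$ at constant speed, in unit time. The points stay $3\Delta/4$-separated. By Fact 2.1 and (2), the derivative of their signal has root mean square $O(\mu\delta)$. The signal of the sources outside $J$ obeys the same bound. Therefore
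$$\|\widehat u-u^\circ\|_2\le\sqrt3\,\|\widetilde v-\widehat Vu^\circ\|_{\rm av}\lesssim\mu\delta .\tag{3}$$
Since $u^\circ$ is $k$-sparse, Step 6 at most doubles this error.

Finally, match each $j\in J$ to $\widehat f_j$ whenever that point is output. By (2) and (3), these pairs contribute $O(\mu^2\delta^2)$ to $\mathrm{err}^2$. The same two bounds show that the unmatched sources and the unmatched outputs have total squared amplitude $O(\mu^2\delta^2)$, so we may match them arbitrarily. Thus $\mathrm{err}\lesssim\mu\delta$. ∎

### 4.5 At the Threshold

We finish by proving Corollary 1.3.

*Proof.* Let $\epsilon_0=c_0/k^3$ for a small constant $c_0$. If $\epsilon\ge\epsilon_0$, Theorem 1.2 already gives the result. It also does so if $k\ge m/4$, because then $1/\epsilon\le4k$.

In the remaining case, use $\epsilon_0$ in place of $\epsilon$ in the definitions of $p$, $\sigma$ and $\gamma$. We still have $\epsilon_0/2\le p\Delta\le1/2$ and $2m/3\le n\le m$, but now we only know that $n\Delta\ge1-\epsilon_0/2$. The analysis used $n\Delta>1$ only to establish $(\ast)$, so it suffices to verify that property.

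Take a set of points as in $(\ast)$. One of its gaps has length at least $1/(k+1)\ge2/n$. Number the points $0,1,2,\dots$, starting after this gap, and move the $i$th point forward by $2i\epsilon_0/n$. The new set is $(1+\epsilon_0)/n$-separated, and $S$ contains all the rows that Theorem 1.1 requires for it. Its matrix therefore has smallest singular value at least $\sqrt{\epsilon_0/2}$.

Since $\|c'(f)\|\le2\pi n$, moving the points back changes the matrix by $O(k^{3/2}\epsilon_0)=O(\sqrt{c_0\epsilon_0})$ in norm. For small $c_0$, property $(\ast)$ follows with $\sigma=\sqrt{\epsilon_0}/2$. The resulting error factor is $O(\epsilon_0^{-11/2})=O(k^{17})$. ∎

## References

[AB] C. Aubel and H. Bölcskei. Vandermonde matrices with nodes in the unit disk and the large sieve. *Appl. Comput. Harmon. Anal.*, 2019. arXiv:1701.02538.

[Ac] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.

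[AD] S. Ambikasaran and E. Darve. An $O(N\log N)$ fast direct solver for partial hierarchically semi-separable matrices. *J. Sci. Comput.*, 2013.

[Ca] J. Capon. High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE*, 1969.

[CC] Y. Chen and Y. Chi. Robust spectral compressed sensing via structured matrix completion. *IEEE Trans. Inf. Theory*, 2014.

[CCSW] D. Cai, X. Chen, X. Shao and Y. Wang. Improved algorithms for learning Fourier-sparse signals, arXiv:2608.06385; Learning Fourier-sparse signals and multiband signals, arXiv:2609.02977.

[CKPS] X. Chen, D. Kane, E. Price and Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.

[DPP] N. Derevianko, G. Plonka and M. Petz. From ESPRIT to ESPIRA: estimation of signal parameters by iterative rational approximation. *IMA J. Numer. Anal.*, 2023.

[FLL] A. Fannjiang, W. Li and W. Liao. Optimality of Gradient-MUSIC for spectral estimation. Preprint, 2025.

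[GKO] I. Gohberg, T. Kailath and V. Olshevsky. Fast Gaussian elimination with partial pivoting for matrices with displacement structure. *Math. Comp.*, 1995.

[GR] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.

[Ha] A. Haraux. Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire. *J. Math. Pures Appl.*, 1989.

[HIKP] H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.

[JLS] Y. Jin, D. Liu and Z. Song. Super-resolution and robust sparse continuous Fourier transform in any constant dimension: nearly linear time and sample complexity. *SODA*, 2023.

[Le] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[LF] W. Liao and A. Fannjiang. MUSIC for single-snapshot spectral estimation: stability and super-resolution. *Appl. Comput. Harmon. Anal.*, 2016.

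[M] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015. arXiv:1408.1681.

[MRT] P. G. Martinsson, V. Rokhlin and M. Tygert. A fast algorithm for the inversion of general Toeplitz matrices. *Comput. Math. Appl.*, 2005.

[MV] H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.*, 1974.

[PS] E. Price and Z. Song. A robust sparse Fourier transform in the continuous setting. *FOCS*, 2015.

[SS] D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[SSWZ] Z. Song, B. Sun, O. Weinstein and R. Zhang. Quartic samples suffice for Fourier interpolation. *FOCS*, 2023.

[TBSR] G. Tang, B. Bhaskar, P. Shah and B. Recht. Compressed sensing off the grid. *IEEE Trans. Inf. Theory*, 2013.
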